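\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}

\title{Concentration inequalities for geometrically ergodic\\ Markov and hidden Markov trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich and Weiss proved a concentration inequality for Lipschitz functions of a hidden Markov chain whose distance to equilibrium after $s$ steps is at most $G\theta^s$, uniformly in the initial state. They suggested that it should carry over to trees. We extend the inequality to every finite rooted tree, on countable state spaces and with no contraction assumption. If the tree has $n$ vertices, each with at most $d$ children, an upward deviation of size $n\eps$ has probability at most $\exp(-an^\gamma\eps^2)$, where $a,\gamma>0$ depend only on $d,G,\theta$. In general $\gamma=1$ is impossible, however small $\theta$ is: for fixed $d\ge2$ and $\theta$, the best exponent is $G^{-\log d/\log(1/\theta)+o(1)}$ as $G\to\infty$. Among infinite trees of bounded degree, a bound of the same order as for chains holds for all $G,\theta$ exactly on those of uniformly subexponential growth. A Dvoretzky-Kiefer-Wolfowitz-type inequality and a uniform Chernoff bound for stationary processes follow.
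\end{abstract}

\section{Introduction}

\subsection{Background}

Concentration inequalities for Markov processes were first obtained under a one-step contraction hypothesis. For chains, that hypothesis has long since been replaced by mixing. This paper makes the same replacement for processes indexed by trees, where it turns out to have a price.

Call a function $f$ of finitely many coordinates \emph{$c$-Lipschitz} if
\[
|f(x)-f(x')|\le\sum_v c_v\pred{x_v\ne x'_v},
\]
and \emph{$1$-Lipschitz} if one can take $c\equiv1$. A Markov kernel $A$ on a countable set, with stationary distribution $\pi$, is \emph{$(G,\theta)$-geometrically ergodic}, where $G\ge1$ and $0<\theta<1$, if
\begin{equation}\label{eq:ge}
\sup_x\TV{A^s(\cdot\,|\,x)-\pi}\le G\theta^s,\qquad s\ge0 .
\end{equation}
The main inequality of Kontorovich and Weiss \cite[Theorem 1]{KW} states that if $Y_1,\dots,Y_n$ is a hidden Markov chain driven by such a kernel and $f$ is $1$-Lipschitz, then
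\begin{equation}\label{eq:KW}
\P\big(f(Y)-\E f(Y)>n\eps\big)\le\exp\Big(-\frac{n(1-\theta)^2\eps^2}{2G^2}\Big).
\end{equation}
Unlike Marton's inequality \cite{Marton}, this does not require the contraction coefficient
\[
\kappa(A)=\sup_{x,x'}\TV{A(\cdot\,|\,x)-A(\cdot\,|\,x')}
\]
to be less than $1$. Paulin \cite{Paulin} improved the exponent to a constant times $n\eps^2/L$, where
\begin{equation}\label{eq:L}
L=\Big\lceil\frac{\log(4G)}{\log(1/\theta)}\Big\rceil
\end{equation}
is the bound on the mixing time supplied by \eqref{eq:ge}.

It is suggested in \cite{KW} that \eqref{eq:KW} should extend to Markov trees. However, the inequalities available for Lipschitz functions on trees \cite{Kont,BEG,Shriver} are expressed through one-step contraction. Shriver \cite{Shriver}, for instance, bounds the probability of a deviation $t$ by $\exp(-2t^2/\sigma^2)$, with
\begin{equation}\label{eq:shriver}
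\sigma^2=\sum_v\Big(\sum_{u\in T_v}\kappa(A)^{\operatorname{dist}(v,u)}\Big)^2,
\end{equation}
where $T_v$ consists of $v$ and its descendants. When $\kappa(A)=1$, this is at least $n^2$.

The difficulty is that \eqref{eq:ge} controls what one distant descendant knows about a vertex, and not what several descendants know jointly. Our upper bounds deal with this by cutting the tree into paths and using mixing along each path. Our lower bounds show that the loss incurred where one path branches off another is real.

\subsection{Main results}

Hidden Markov trees are defined in Section~\ref{sec:prelim}. They include Markov trees, their state spaces are countable, and the law of the root is arbitrary unless we say otherwise.

\paragraph{Concentration.}
A \emph{profile} for $A$ is a nonincreasing summable sequence $1=\kappa_0\ge\kappa_1\ge\cdots$ with $\kappa(A^s)\le\kappa_s$ for all $s$. Under \eqref{eq:ge} we always take
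\begin{equation}\label{eq:profile}
\kappa_s=\min\{1,2G\theta^s\}.
\end{equation}
Put
\[
\Theta=\min_{\ell\ge1}\ \ell\Big(1+\sum_{j\ge0}\kappa_{j\ell+1}\Big)^2 .
\]
For the profile \eqref{eq:profile} we have $\Theta\le\min\{4G^2/(1-\theta)^2,\,9L\}$; see Section~\ref{sec:prelim}.

A \emph{path decomposition} of a finite rooted tree is a partition of its vertices into downward paths, single vertices being allowed. Write $v^0=v,v^1,v^2,\dots$ for the vertices met by following the path of $v$ downward from $v$. A child of $v$ that lies on another path is called \emph{light}, and so is the edge leading to it. Given weights $c$, define from the leaves upward
\begin{equation}\label{eq:loads}
w_v=c_v+\sum_{z\text{ light child of }v}r_z,\qquad
r_z=\sum_{j\ge0}\kappa_{j+1}w_{z^j},\qquad
s_v=\sum_{j\ge0}\kappa_jw_{v^j}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $Y$ be a hidden Markov tree on a finite rooted tree, whose underlying kernel has profile $\kappa$. For every path decomposition, every $c$-Lipschitz $f$ and every $t>0$,
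\[
\P\big(f(Y)-\E f(Y)>t\big)\le\exp\Big(-\frac{2t^2}{\sigma^2}\Big),
\qquad
\sigma^2=\min\Big\{\sum_vs_v^2,\ \Theta\sum_vw_v^2\Big\}.
\]
The lower tail obeys the same bound.
\end{theorem}

If the tree is a single path then $w=c$, and we recover \eqref{eq:KW} and Paulin's improvement; we claim nothing new in that case. If $\kappa_s=\kappa(A)^s$ and $c\equiv1$, then $\sum_vs_v^2$ equals \eqref{eq:shriver}. The new case is that of a branching tree and a kernel that does not contract.

\begin{theorem}\label{thm:degree}
Let $d\ge2$, let $Y$ be a hidden Markov tree on a tree $T$ with $n$ vertices, and let $f$ be $1$-Lipschitz.
\begin{itemize}
\item[(a)] Suppose that every vertex has at most $d$ children and that the kernel is $(G,\theta)$-geometrically ergodic. Then, for some $a=a(d,G,\theta)>0$ and all $\eps>0$,
\[
\P\big(f(Y)-\E f(Y)>n\eps\big)\le\exp(-an^\gamma\eps^2),
\qquad \gamma=\frac{d^{-L}}{\log(2dL)}.
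\]
\item[(b)] Suppose that $T$ is the complete $d$-ary tree of height $h$ and that the kernel has profile $\kappa$. If $\mu>1$, $\mu\ne\sqrt d$, and
\begin{equation}\label{eq:mu}
(d-1)\sum_{j\ge1}\kappa_j\mu^{-j}\le1,
\end{equation}
then Theorem~\ref{thm:main} applies with $\sigma^2\le C(d,\mu)\,\Theta\max\{\mu^2,d\}^h$.
\end{itemize}
\end{theorem}

We next ask which trees behave like chains. For an infinite rooted tree of bounded degree, let $D_k$ be the largest number of $k$th-generation descendants of any vertex. This sequence is submultiplicative, so
\[
g=\lim_kD_k^{1/k}=\inf_kD_k^{1/k}\ge1
\]
exists. Say that the tree is \emph{$(G,\theta)$-concentrated} if there is a $C<\infty$ such that
\[
\P\big(f(Y)-\E f(Y)>t\big)\le\exp\Big(-\frac{t^2}{C\sum_vc_v^2}\Big),\qquad t>0,
\]
for every hidden Markov tree on it with a $(G,\theta)$-geometrically ergodic kernel, every finitely supported $c$, and every $c$-Lipschitz $f$.

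\begin{theorem}\label{thm:growth}
An infinite rooted tree of bounded degree is $(G,\theta)$-concentrated if $\theta g^{3/2+\log_2G}<1$, and is not if $\theta g^{1/2}>1$. In particular, it is $(G,\theta)$-concentrated for all $G$ and $\theta$ if and only if $g=1$.
\end{theorem}

\paragraph{Optimality.}
For contracting kernels on the complete $d$-ary tree, fluctuations are $O(\sqrt n)$ as soon as $d\kappa(A)^2<1$ \cite{Shriver}. One might expect $d\theta^2<1$ to suffice under \eqref{eq:ge}, with $G$ affecting only the constants. This is false. For $d,m\ge2$, let $\mu_{d,m}\in[1,d)$ be the solution of
\[
(d-1)\big(\mu^{-1}+\dots+\mu^{-(m-1)}\big)=1 .
\]
Say that $f(X)$ \emph{has a gap of size $\Gamma$} if $\P(f(X)=0)\ge\frac12$ and $\P(f(X)\ge\Gamma)\ge\frac14$. In that case $|f(X)-\E f(X)|\ge\Gamma/2$ with probability at least $\frac14$.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $0<\theta<1$.
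\begin{itemize}
\item[(a)] On the complete $d$-ary tree of any height $h$, there are a Markov tree $X$ with a $(\theta^{1-m},\theta)$-geometrically ergodic kernel and a $1$-Lipschitz $f$ such that $f(X)$ has a gap of size $\mu_{d,m}^{\,h}$.
\item[(b)] Take any finite tree with root $o$ and any weights $c$. Let $s^*$ be the minimum of $s_o$ over path decompositions, computed with $\kappa_s=\pred{s<m}$. There are a Markov tree $X$ with a $(\theta^{3-2m},\theta)$-geometrically ergodic kernel and a $c$-Lipschitz $f$ such that $f(X)$ has a gap of size $s^*$.
\end{itemize}
The kernels are symmetric, have finite state spaces, and depend on the tree. The root is not started in equilibrium.
\end{theorem}

Part (b) says that, for kernels that forget abruptly, the root term of Theorem~\ref{thm:main} is optimal on every tree, up to replacing the forgetting time $m$ by $2m-2$. Part (a) has three consequences.

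First, Theorem~\ref{thm:degree}(b) is sharp for $G=\theta^{1-m}$ in the limit $\theta\to0$. Every $\mu>\mu_{d,m}$ satisfies \eqref{eq:mu} once $\theta$ is small, and $\mu_{d,m}>\sqrt d$ unless $d=m=2$. Apart from that case, the worst-case fluctuation exponent therefore tends to $\log_d\mu_{d,m}$. For $d=2$ and $m=3$, this is the binary logarithm of the golden ratio, $0.694\ldots$

Second, fix $d$ and $\theta$, and let $\gamma^*$ be the supremum of the exponents for which Theorem~\ref{thm:degree}(a) holds. Then
\begin{equation}\label{eq:gamma}
\gamma^*=d^{-(1+o(1))L}=G^{-\log d/\log(1/\theta)+o(1)}\qquad\text{as }G\to\infty .
\end{equation}
The lower bound is Theorem~\ref{thm:degree}(a). For the upper bound, take $m=1+\lfloor\log G/\log(1/\theta)\rfloor$, so that $m=L-O(1)$, and put $\mu=\mu_{d,m}$. Letting $h\to\infty$ in Theorem~\ref{thm:lower}(a) gives $\gamma^*\le2\log_d(d/\mu)$. Finally, $d/\mu-1=(d-1)\mu^{-m}$, and $\mu\to d$ as $m\to\infty$.

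Third, the term $\log_2G$ in Theorem~\ref{thm:growth} cannot be replaced by $\log_bG$ for any $b>3$. Indeed, the ternary tree is not $(1/\theta,\theta)$-concentrated for any $\theta$.

We do not determine $\gamma^*$ exactly for every fixed $G$ and $\theta$. A weaker counterexample, with one fixed kernel started in equilibrium, is given in Section~\ref{sec:stat}.

\paragraph{DKW-type inequality.}
Let $Y$ be a stationary $\N$-valued hidden Markov tree on $n$ vertices, with a $(G,\theta)$-geometrically ergodic kernel and marginal law $\rho$. Let $\sigma^2$ be as in Theorem~\ref{thm:main}, with $c\equiv1$. Define
\[
\hat\rho_y=\frac1n\sum_v\pred{Y_v=y},\qquad
V=\frac1{n^2}\sum_{u,v}\min\{1,G\theta^{k(u,v)}\},
\]
where $k(u,v)$ is the larger of the distances from $u$ and $v$ to their last common ancestor.

\begin{theorem}\label{thm:dkw}
For such $Y$ and all $\eps>0$,
\[
\P\big(\|\hat\rho-\rho\|_\infty>\sqrt V+\eps\big)\le\exp(-2n^2\eps^2/\sigma^2).
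\]
\end{theorem}

\paragraph{Uniform Chernoff bound.}
The same quantities control all occupation frequencies at once.

\begin{theorem}\label{thm:chernoff}
Let $Y$ be as in Theorem~\ref{thm:dkw}, and put $\Lambda=\sum_y\min\{\rho_y,\frac12\sqrt{V\rho_y}\}$. For all $\eps>0$,
\[
\P\Big(\sup_{E\subseteq\N}|\hat\rho(E)-\rho(E)|>\Lambda+\eps\Big)\le\exp(-2n^2\eps^2/\sigma^2).
\]
For fixed $G,\theta,\rho$, both $V$ and $\Lambda$ tend to $0$ as $n\to\infty$ along trees of uniformly bounded degree.
\end{theorem}

On a path, $V\le\frac{1+2G\theta}{n(1-\theta)}$, so these two theorems contain Theorems 2 and 3 of \cite{KW}.

\subsection{Related work}

For chains, the martingale approach through mixing coefficients was developed in \cite{CCKR,KR}, and blocking at the mixing time in \cite{Paulin}. Dedecker and Gou\"ezel \cite{DG} treat chains whose geometric ergodicity is not uniform in the initial state.

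On trees, geometric ergodicity yields deviation bounds for additive functionals \cite{BDG}. General Lipschitz functions are treated under contraction in \cite{Kont,BEG,Shriver}, and through one-step influence matrices in \cite{Li}. The frameworks of \cite{Paulin,KRag} apply to arbitrary dependent variables, but take a coupling matrix or a Wasserstein matrix as input. Supplying such input from \eqref{eq:ge} alone is the problem here.

The growth rate $g$, and the $\ell_2$ estimate in the proof of Theorem~\ref{thm:growth}, are taken from \cite{Shriver}. Following the largest subtree is the heavy-path rule of Sleator and Tarjan \cite{ST}. Mossel and Peres \cite{MP} used Reed--Solomon codes and secret sharing to build channels that forget along each path yet transmit information down a tree. Our lower bounds borrow that idea. What we need in addition is the number of coordinates that must be altered to erase the information.

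\section{Methods and proofs}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Markov and hidden Markov trees.}
Let $T$ be a tree with root $o$, and write $v^-$ for the parent of $v$. The Markov tree with root law $p$ and kernel $A$ has distribution
\[
\P(X=x)=p(x_o)\prod_{v\ne o}A(x_v\,|\,x_{v^-}).
\]
On an infinite tree, this formula specifies the law on each finite subtree containing $o$. Given $X$ and an emission kernel $B$, the hidden Markov tree $Y$ has independent coordinates $Y_v\sim B(\cdot\,|\,X_v)$. The process is stationary if $p=\pi$.

The pairs $(X_v,Y_v)$ form a Markov tree whose kernel admits the same profile as $A$. A $c$-Lipschitz function of $Y$ is a $c$-Lipschitz function of the pairs. Hence it suffices to prove Theorem~\ref{thm:main} for Markov trees. Conditional expectations given a subtree containing the root are defined through the kernel, for all configurations.

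\paragraph{The geometric profile.}
The triangle inequality shows that \eqref{eq:profile} is a profile. By \eqref{eq:L}, it satisfies $\kappa_{jL}\le2^{-j}$ for $j\ge0$. Consequently
\begin{equation}\label{eq:sums}
\kappa_L\le\tfrac12,\qquad\sum_{j\ge0}\kappa_{jL+1}\le2,\qquad\sum_{s\ge1}\kappa_s\le2L .
\end{equation}
The choices $\ell=1$ and $\ell=L$ give the two bounds on $\Theta$ stated above.

\paragraph{Routes.}
For $u\in T_v$, cut the route from $v$ down to $u$ at the upper endpoint of each light edge. If there are $k$ light edges, the pieces have $\ell_0\ge0$ and $\ell_1,\dots,\ell_k\ge1$ edges. Expanding \eqref{eq:loads} gives
\begin{equation}\label{eq:K}
s_v=\sum_{u\in T_v}K(v,u)c_u,\qquad K(v,u)=\kappa_{\ell_0}\kappa_{\ell_1}\cdots\kappa_{\ell_k}.
\end{equation}

\subsection{Mixing along a path}

The following facts about chains are known \cite{CCKR,KR,Paulin}. We prove them in the weighted form that we need.

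\begin{lemma}\label{lem:path}
Let $Z_1,\dots,Z_k$ be a Markov chain whose kernel $A$ has profile $\kappa$, and let $\phi$ be $w$-Lipschitz.
\begin{itemize}
\item[(a)] If $\E_x$ refers to the initial law $Z_1\sim A(\cdot\,|\,x)$, then
$|\E_x\phi-\E_{x'}\phi|\le\sum_{j=1}^k\kappa_jw_j$.
\item[(b)] For every initial law and every real $\lambda$,
\[
\log\E e^{\lambda(\phi-\E\phi)}\le\frac{\lambda^2}8
\min\Big\{\sum_i\Big(\sum_{j\ge i}\kappa_{j-i}w_j\Big)^2,\ \Theta\sum_iw_i^2\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\phi_j$ be the infimum of $\phi$ over its first $j-1$ arguments. Then $\phi_1=\phi$ and $\phi_{k+1}$ is constant. The difference $\phi_j-\phi_{j+1}$ depends only on $z_j,\dots,z_k$ and takes values in $[0,w_j]$. By the Markov property, $\E_x(\phi_j-\phi_{j+1})$ is the integral against $A^j(\cdot\,|\,x)$ of a fixed function with values in $[0,w_j]$. It therefore varies by at most $\kappa_jw_j$ as $x$ varies. Sum over $j$.

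(b) Split the indices into consecutive blocks of length $\ell$, the last possibly shorter. Let $b_i$ be the sum of $w$ over block $i$, and reveal the blocks in order. By (a), the $i$th increment of the Doob martingale of $\phi$ lies, given the past, in an interval of length
\[
\Delta_i=b_i+\sum_{j\ge0}\kappa_{j\ell+1}b_{i+j+1}.
\]
Hoeffding's lemma gives the bound $\frac{\lambda^2}8\sum_i\Delta_i^2$. For $\ell=1$, this is the first expression. For general $\ell$,
\[
\|\Delta\|_2\le\Big(1+\sum_{j\ge0}\kappa_{j\ell+1}\Big)\|b\|_2,\qquad\|b\|_2^2\le\ell\|w\|_2^2,
\]
which gives the second.
\end{proof}

\subsection{Proof of main inequality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Remove the paths one at a time, each after all paths attached below it. The remaining vertices always form a subtree $T'$ containing the root. We maintain the following claim: $f_{T'}=\E[f\,|\,X_{T'}]$ is Lipschitz, and its weight at $v\in T'$ is $c_v$ plus the sum of $r_z$ over the light children $z$ of $v$ already removed. This is true for $T'=T$.

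Let $P$ be the next path. Suppose that its top vertex $z$ is not the root, and put $T''=T'\setminus P$. All light children of vertices of $P$ have been removed, so $f_{T'}$ has weights $w_u$ on $P$. Given $X_{T''}$, the coordinates on $P$ form a Markov chain started from $A(\cdot\,|\,X_{z^-})$. This law depends on no other coordinate of $T''$. Averaging over it therefore preserves all weights in $T''$ except the one at $z^-$, which grows by at most $r_z$ by Lemma~\ref{lem:path}(a). This proves the claim for $T''$.

By Lemma~\ref{lem:path}(b),
\[
\E\big[e^{\lambda f_{T'}}\,\big|\,X_{T''}\big]\le e^{\lambda f_{T''}+\lambda^2\sigma_P^2/8},
\qquad
\sigma_P^2=\min\Big\{\sum_{u\in P}s_u^2,\ \Theta\sum_{u\in P}w_u^2\Big\}.
\]
The same lemma applies to the last path, which contains the root. Since $\sum_P\sigma_P^2\le\sigma^2$, we obtain $\E e^{\lambda(f-\E f)}\le e^{\lambda^2\sigma^2/8}$. Markov's inequality with $\lambda=\pm4t/\sigma^2$ finishes the proof.
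\end{proof}

\subsection{Choosing the decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
(a) Write $n_v=|T_v|$. Continue the path through each non-leaf vertex to a child with the largest subtree. Put $\alpha=1-\gamma/2\in(\frac12,1)$ and
\[
\zeta=(2dL)^{1-\alpha}(1-d^{-L})^\alpha\le\exp\big(\tfrac12d^{-L}-\alpha d^{-L}\big)<1 .
\]
We show by induction on $n_z$ that $r_z\le Cn_z^\alpha$, where $C=2L/(1-\zeta)$.

For $j\ge1$, let $I_j$ be the set of light children of $z^{j-1}$, and let $a_j=\sum_{u\in I_j}n_u$. Our choice of paths gives
\[
a_j\le(1-1/d)\,n_{z^{j-1}}\le(1-1/d)(n_z-a_1-\dots-a_{j-1}).
\]
Thus $a_1+\dots+a_j\le(1-d^{-j})n_z$. Since $\kappa_j\le\frac12$ for $j\ge L$,
\[
\sum_j\kappa_ja_j\le\frac12\sum_ja_j+\frac12\sum_{j<L}a_j
\le\big(1-\tfrac12d^{1-L}\big)n_z\le(1-d^{-L})n_z .
\]
The induction hypothesis, H\"older's inequality and \eqref{eq:sums} now yield
\begin{align*}
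r_z&\le2L+C\sum_j\sum_{u\in I_j}\kappa_jn_u^\alpha
\le2L+C\Big(\sum_j\kappa_j|I_j|\Big)^{1-\alpha}\Big(\sum_j\kappa_ja_j\Big)^\alpha\\
&\le2L+C\zeta n_z^\alpha\le Cn_z^\alpha .
\end{align*}

Crossing a light edge at least halves the size of the subtree. Hence the light vertices whose route from the root has exactly $k$ light edges have subtrees of size at most $2^{-k}n$. These subtrees are disjoint, so
\[
\sum_{z\text{ light}}n_z^{2\alpha}\le n^{2\alpha}\sum_{k\ge1}2^{-k(2\alpha-1)} .
\]
By Cauchy--Schwarz, $\sum_vw_v^2\le d\big(n+\sum_{z\text{ light}}r_z^2\big)$. Therefore $\sigma^2\le C'(d,G,\theta)n^{2-\gamma}$, and Theorem~\ref{thm:main} gives the claim.

(b) Continue every path down to a leaf. The value $w(k)$ of $w_v$ at height $k$ satisfies
\[
w(k)=1+(d-1)\sum_{j=1}^k\kappa_jw(k-j).
\]
By induction and \eqref{eq:mu},
\[
w(k)\le1+(d-1)\sum_{j=1}^k\kappa_j\mu^{-j}(\mu^j+\dots+\mu^k)\le1+\mu+\dots+\mu^k .
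\]
Hence $\sum_vw_v^2\le\big(\frac\mu{\mu-1}\big)^2\sum_{k=0}^hd^{h-k}\mu^{2k}\le C(d,\mu)\max\{\mu^2,d\}^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Assume that $\theta g^{3/2+\log_2G}<1$. For $H\ge1$, let
\[
J_H=1+\log_2(D_0+\dots+D_{H-1}).
\]
Then $J_H/H\to\log_2g$. We may therefore fix $H$ so that $\vartheta=\theta(2G)^{J_H/H}$ satisfies $\vartheta\sqrt g<1$.

Truncate the tree below the support of $c$, and divide it into slabs of $H$ consecutive generations. Make all edges between slabs light. Within a slab, continue each path to a child with the most descendants in that slab. By the halving argument above, a downward route has at most $J_H-1$ light edges inside any slab.

A route with $k$ edges meets at most $k/H+2$ slabs, so it is cut into at most $(k/H+2)J_H$ pieces. By \eqref{eq:profile} and \eqref{eq:K},
\[
K(v,u)\le(2G)^{2J_H}\vartheta^{\operatorname{dist}(v,u)} .
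\]
Let $c^{(k)}_v$ be the sum of $c$ over the $k$th-generation descendants of $v$. For fixed $k$, these sets are disjoint and have size at most $D_k$. Thus $\|c^{(k)}\|_2\le\sqrt{D_k}\|c\|_2$, and
\[
\|s\|_2\le(2G)^{2J_H}\sum_{k\ge0}\vartheta^k\sqrt{D_k}\,\|c\|_2 .
\]
The series converges, so Theorem~\ref{thm:main} shows that the tree is $(G,\theta)$-concentrated.

Now assume that $\theta\sqrt g>1$. Consider the stationary $\{0,1\}$-valued process in which a child copies its parent with probability $\theta$ and is otherwise a fresh fair bit. Its kernel is $(1,\theta)$-geometrically ergodic. Take a vertex $v$ with $D_k$ descendants in generation $k$, and let $f$ be the sum of their states. Then
\[
\frac{\var f}{\|c\|_2^2}\ge\frac{\var\E[f\,|\,X_v]}{D_k}=\frac{D_k\theta^{2k}}4\ge\frac{(g\theta^2)^k}4\longrightarrow\infty .
\]
If the tree were $(G,\theta)$-concentrated, integrating the tail bounds for $\pm f$ would bound this ratio by $2C$.
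\end{proof}

\subsection{Proof of the lower bounds}

Fix a finite tree $T$ with $n$ vertices and an integer $M\ge2$. An \emph{antichain} is a set $S$ of vertices, none of which is a descendant of another. Put $S^\downarrow=\bigcup_{v\in S}T_v$. For vertices not strictly below $S$, define
\begin{equation}\label{eq:delta}
\delta_v=\begin{cases}
M,&v\in S,\\[2pt]
\min\Big\{M,\ \sum_{u\text{ child of }v}(\delta_u-1)_+\Big\},&v\notin S .
\end{cases}
\end{equation}
In the construction below, states are vectors with $M$ entries, and $\delta_v$ counts the linear functionals of $X_v$ that can be recovered from $X_S$. Let
\[
\Gamma_M=\min\Big\{\sum_{v\notin S^\downarrow}c_v:\ S\text{ an antichain with }\delta_o=0\Big\}.
\]
The empty antichain is admissible, so the minimum exists.

\begin{lemma}\label{lem:code}
For every $\theta\in(0,1)$, there are a Markov tree $X$ on $T$, with a symmetric $(\theta^{1-M},\theta)$-geometrically ergodic kernel on a finite set, and a $c$-Lipschitz $f$ such that $f(X)$ has a gap of size $\Gamma_M$.
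\end{lemma}

\begin{proof}
Let $\F$ be the field with $q$ elements, where $q$ will be large.

\emph{Step 1: upper bounds on ranks.}
Fix an antichain $S$ and vectors $e=(e_u)_{u\ne o}$ in $\F^M$. An \emph{$e$-configuration} on $T_v$ is a family $(z_u)_{u\in T_v}$ in $\F^M$ with $z_u-z_{u^-}\in\F e_u$ for all $u\ne v$. For $v$ not strictly below $S$, let $R_v$ be the dimension of the space of restrictions of these configurations to $S\cap T_v$. Let $R_v^0$ be the corresponding dimension under the constraint $z_v=0$.

For $v\in S$ we have $(R_v^0,R_v)=(0,M)$. For $v\notin S$, summing over its children $u$,
\begin{equation}\label{eq:ranks}
R_v^0\le\sum_u\min\{R_u^0+1,R_u\},\qquad
R_v\le\min\Big\{R_v^0+M,\ \sum_uR_u\Big\}.
\end{equation}
Indeed, fixing $z_v=0$ confines each $z_u$ to $\F e_u$, and releasing $z_v$ adds at most $M$ dimensions.

Define $\bar R_v^0$ and $\bar R_v$ by the same initial values and by equality in \eqref{eq:ranks}. They depend on $S$ but not on $e$. The recursion is monotone, so $R_v^0\le\bar R_v^0$ and $R_v\le\bar R_v$ for \emph{every} $e$. Comparison with \eqref{eq:delta} shows that $\bar R_v-\bar R_v^0=\delta_v$.

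\emph{Step 2: the bounds are attained generically.}
Let the $e_u$ be independent and uniform. We claim that $R_o=\bar R_o$ with probability tending to $1$ as $q\to\infty$.

Let $W_v\subseteq\F^M$ be the space of values $z_v$ of the $e$-configurations on $T_v$ that vanish on $S\cap T_v$. The value $z_v$ determines the restriction of $z$ to $S\cap T_v$ modulo restrictions of configurations with $z_v=0$. The resulting linear map has kernel $W_v$. Hence $R_v-R_v^0=\codim W_v$, and for $v\notin S$,
\begin{equation}\label{eq:W}
W_v=\bigcap_u(W_u+\F e_u),\qquad
R_v^0=\sum_u\big(R_u^0+\pred{e_u\notin W_u}\big).
\end{equation}

The vector $e_u$ is independent of $W_u$. Outside an event of probability at most $1/q$, it lies outside $W_u$ whenever $W_u$ is a proper subspace.

The spaces $W_u+\F e_u$ belonging to different children are independent. Each has a law invariant under $GL_M(\F)$, and so is uniform given its dimension. With probability $1-O(1/q)$, the codimension of their intersection is therefore the minimum of $M$ and the sum of their codimensions. To see this, pass to annihilators, and use that $k$ independent uniform vectors have rank $\min\{k,M\}$ with probability $1-O(1/q)$.

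When these events hold at every vertex, induction in \eqref{eq:W} gives $\codim W_v=\delta_v$ and $R_v^0=\bar R_v^0$. The claim follows.

\emph{Step 3: the kernel.}
Fix an integer $J\ge\max\{4n^2,M^2\theta^{-M}\}$. Take $q\ge4(2J)^n$ so large that there exist $b_1,\dots,b_J\in\F^M$ with the following two properties:
\begin{itemize}
\item[(i)] any $M$ of them are linearly independent;
\item[(ii)] for every antichain $S$ and every injective labelling $\iota:T\setminus\{o\}\to\{1,\dots,J\}$, the choice $e_u=b_{\iota(u)}$ gives $R_o=\bar R_o$.
\end{itemize}
Independent uniform vectors have both properties with probability tending to $1$. This follows from Step 2 and a union bound over a number of events that does not depend on $q$.

Let $A$ be the random walk on $\F^M$ that adds $\xi b_j$, where $\xi\in\F$ and the label $j\in\{1,\dots,J\}$ are independent and uniform. It is symmetric, and $\pi$ is uniform. By (i), the walk is exactly uniform, given its labels, once $M$ distinct labels have occurred. Grouping the steps into blocks of $M$, we get
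\[
\TV{A^s(\cdot\,|\,x)-\pi}\le(M^2/J)^{\lfloor s/M\rfloor}\le\theta^{s-M+1}.
\]

\emph{Step 4: the function.}
Toss a fair coin. On heads put $X_o=0$, and on tails choose $X_o$ uniformly. Let $\mathcal Z$ be the set of all configurations that the process can produce from $X_o=0$, with arbitrary labels. Define the $c$-Lipschitz function
\[
f(x)=\min_{z\in\mathcal Z}\sum_vc_v\pred{x_v\ne z_v}.
\]
On heads, $f(X)=0$.

Suppose that $f(X)<\Gamma_M$. Choose a minimizer $z$, and let $S$ consist of the topmost vertices at which $X$ and $z$ agree. They disagree everywhere outside $S^\downarrow$, so the definition of $\Gamma_M$ forces $\delta_o\ge1$. Thus $X|_S\in\mathcal Z|_S$ for some antichain $S$ with $\delta_o\ge1$.

Condition on tails and on the labels used by $X$, and assume that these labels are distinct. For a fixed $S$, property (ii) shows that $X|_S$ is uniform on a space of size $q^{\bar R_o}$. By Step 1, the set $\mathcal Z|_S$ has at most $J^nq^{\bar R_o^0}$ elements. If $\delta_o\ge1$, the conditional probability that $X|_S\in\mathcal Z|_S$ is therefore at most $J^n/q$.

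There are at most $2^n$ antichains, and a label is repeated with probability at most $n^2/J$. Hence
\[
\P(f(X)\ge\Gamma_M)\ge\frac12\Big(1-\frac{n^2}J-\frac{(2J)^n}q\Big)\ge\frac14 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $M=m$ and $\mu=\mu_{d,m}$. By Lemma~\ref{lem:code}, it suffices to show that $\Gamma_m\ge\mu^h$. Put
\[
\psi(i)=(d-1)\sum_{j=1}^{m-i}\mu^{-j},\qquad0\le i\le m .
\]
Then $\psi(1)=1$, $\psi(m)=0$, and $\mu\psi(i)=d-1+\psi(i+1)$ for $i<m$. The function $\psi$ is decreasing, and it is concave because $\mu\ge1$.

Fix an antichain $S$, and let $v$ be a vertex of height $k$ not strictly below $S$. We claim that $T_v$ has at least $\mu^k\psi(\max\{\delta_v,1\})$ leaves outside $S^\downarrow$. This is immediate if $\delta_v=m$ or $k=0$. Otherwise, put $t_u=(\delta_u-1)_+$ for the $d$ children $u$ of $v$, so that $\sum_ut_u=\delta_v<m$. The concave function $t\mapsto\psi(1+t)-1$ vanishes at $0$ and is therefore subadditive. Hence
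\[
\sum_u\psi(1+t_u)\ge d-1+\psi(1+\delta_v)=\mu\psi(\delta_v)\ge\mu\psi(\max\{\delta_v,1\}),
\]
and the claim follows by induction on $k$. When $\delta_o=0$, it gives at least $\mu^h$ leaves outside $S^\downarrow$.

(b) Take $M=2m-2$. It suffices to show that $\Gamma_M\ge s^*$. Let $S$ be an antichain with $\delta_o=0$, and let $S_*$ consist of the topmost vertices with $\delta_v=M$. Then $S^\downarrow\subseteq S_*^\downarrow$.

By \eqref{eq:delta}, the $j$th ancestor of a vertex $v\in S_*$ has $\delta\ge M-j$. So $v$ and its first $m-1$ ancestors form a path $P_v$ that avoids the root.

These paths are disjoint. Otherwise two of them would merge at a vertex having two children with $\delta\ge M-(m-2)=m$. That vertex would have $\delta=\min\{M,2(m-1)\}=M$, contrary to the choice of $S_*$.

Complete the paths $P_v$ to a decomposition by adding single vertices. The route from $o$ to any $u\in S_*^\downarrow$ has a piece with $m$ edges, so $K(o,u)=0$. By \eqref{eq:K}, $s^*\le s_o\le\sum_{u\notin S^\downarrow}c_u$. Minimizing over $S$ finishes the proof.
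\end{proof}

\subsection{Proof of the DKW-type inequality}

The function $n\|\hat\rho-\rho\|_\infty$ is $1$-Lipschitz. By Theorem~\ref{thm:main}, Theorem~\ref{thm:dkw} reduces to a bound on its mean. We follow the second-moment argument of \cite{KW}.

Fix $y$ and vertices $u\ne v$ with last common ancestor $z$, labelled so that $\operatorname{dist}(z,v)=k(u,v)$. Put $p_u=\P(Y_u=y\,|\,X_z)$ and $p_v=\P(Y_v=y\,|\,X_z)$. The variables $Y_u$ and $Y_v$ are independent given $X_z$. Stationarity and \eqref{eq:ge} therefore give
\[
\operatorname{Cov}\big(\pred{Y_u=y},\pred{Y_v=y}\big)=\E[p_u(p_v-\rho_y)]\le\rho_y\min\{1,G\theta^{k(u,v)}\}.
\]
For $u=v$ the covariance is at most $\rho_y$. Summing over $u$ and $v$,
\begin{equation}\label{eq:var}
\var\hat\rho_y\le V\rho_y .
\end{equation}
Hence $\E\|\hat\rho-\rho\|_\infty\le(\sum_y\var\hat\rho_y)^{1/2}\le\sqrt V$. \qed

\subsection{Proof of the uniform Chernoff bound}

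The supremum in Theorem~\ref{thm:chernoff} equals $\frac12\|\hat\rho-\rho\|_1$, and $n$ times this quantity is $1$-Lipschitz. By \eqref{eq:var},
\[
\E|\hat\rho_y-\rho_y|\le\min\big\{2\rho_y,\sqrt{V\rho_y}\big\}.
\]
So the mean of the supremum is at most $\Lambda$, and Theorem~\ref{thm:main} gives the inequality.

If the degrees are uniformly bounded, then for each $k$ only $O(n)$ pairs have $k(u,v)\le k$. Hence $\limsup_nV\le G\theta^k$ for every $k$, and $V\to0$. Dominated convergence then gives $\Lambda\to0$. \qed

\subsection{A stationary counterexample}\label{sec:stat}

Concentration at scale $\sqrt n$ can also fail for one fixed finite kernel started in equilibrium, however small $\theta$ is.

Take a prime $q\ge\max\{400,2/\theta^2\}$. Let the kernel on $\F_q^2$ move from $(a,b)$ to $(t,at+b)$, with $t$ uniform. The uniform law is stationary. Two steps lead to $(t',b+(a+t')t)$, whose second coordinate is uniform given $t'$, unless $t'=-a$. Thus $\kappa(A^2)\le2/q\le\theta^2$, and the kernel is $(1/\theta,\theta)$-geometrically ergodic. Two distinct states have at most one common successor, since two distinct lines share at most one point.

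Run the stationary process $X$ on the complete $5$-ary tree of height $h$. Call every leaf \emph{good}. Call any other vertex good if its children have distinct first coordinates and at most one of them is not good. The first coordinates are independent and uniform. So the probability $p_k$ that a vertex of height $k$ is not good satisfies
\[
p_0=0,\qquad p_{k+1}\le10/q+10p_k^2 .
\]
It follows that $p_k\le1/20$ for all $k$.

Let $z$ be a configuration of positive probability that differs from $X$ at a good non-leaf vertex. Then $z$ and $X$ agree on at most one of its children, so they differ on at least three good children. In particular, if they differ at a good root, they differ on at least $3^h$ leaves.

Let $f$ be the Hamming distance to the set of configurations of positive probability with root state $(0,0)$. Then $f$ is $1$-Lipschitz, $\P(f=0)=q^{-2}$ and $\P(f\ge3^h)\ge\frac12$. Consequently $\var f\ge9^h/(2q^2)$, whereas $n\le2\cdot5^h$.

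\end{document}
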